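# The Critical Covariance Decay for Tightness and Weak Convergence of the Generalized Empirical Process under Negative Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider negatively associated random variables with uniformly bounded densities whose covariances at lag $k$ are $O(k^{-2}(\log\log k)^{-b})$. For $b>2$ we prove that the generalized empirical process is tight in $D[0,1]$, without stationarity and for arbitrary kernels and bandwidths. For stationary sequences and vanishing bandwidths it then converges weakly to a continuous Gaussian process. The condition $b>2$ is sharp: for $b=2$ we construct a stationary negatively associated sequence of uniform variables whose empirical process is not tight. For $0<b\le2$, the expected supremum of the process is $(\log\log n)^{(2-b)/4+o(1)}$ in the worst case.

## 1. Introduction

Let $\{X_j\}_{j\ge1}$ be a sequence of random variables (r.v.'s), $K$ a distribution function (d.f.) and $\{h_{n,j}\}$ an array of positive bandwidths. Following Ziemba [1], we call

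$$\alpha_n(x)=\frac1{\sqrt n}\sum_{j=1}^n\left[K\left(\frac{x-X_j}{h_{n,j}}\right)-EK\left(\frac{x-X_j}{h_{n,j}}\right)\right],\qquad x\in[0,1],\tag{1}$$

the generalized empirical process. It includes

(i) the standard empirical process, when $K=1_{[0,\infty)}$;

(ii) the process built on the kernel estimator of the d.f., when $h_{n,j}=h_n$;

(iii) the process built on the recursive estimator of [2], when $h_{n,j}=h_j$.

The sequence is negatively associated (NA) if bounded nondecreasing functions of disjoint finite groups of its terms have nonpositive covariance [3]. Sums of NA r.v.'s satisfy the moment inequalities of independent sums [4]. Moreover, Newman's method [5] shows that the finite-dimensional distributions of the standard empirical process converge for every stationary NA sequence. The question is what must be added to obtain tightness.

The known answers require the covariance at lag $k$ to be $O(k^{-a})$. Cai and Roussas [6] treated the kernel-type process for $a>7.5$. The condition $a>3$ is given in [1], under further assumptions on the bivariate densities and the bandwidths. These results parallel those for positively associated sequences, due to Yu [7], Shao and Yu [8] and Louhichi [9], who reached $a>4$. Demichev obtained $a>(5+\sqrt{17})/4$ under an additional regression dependence condition [10], and also studied quasi-associated fields [11]. We know of no published result showing that any rate is necessary for tightness under negative association.

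We show that a rate is necessary, and that the critical one is $(k\log\log k)^{-2}$. Put $\ell(x)=\log\log(x+16)$ and consider the following assumptions, where $M,b>0$.

**A1:** The r.v.'s $X_j$ are NA and square integrable, and have densities bounded by $M$.

**A2:** $\displaystyle\sum_{j:\,|j-i|\ge r}|\operatorname{Cov}(X_i,X_j)|\le \frac{M}{r\,\ell(r)^{b}}$ for all $i$ and all $r\ge1$.

**A3:** $n^{-1}\sum_{j\le n}\min\{1,h_{n,j}\}\to0$.

Condition A2 holds if the covariances at lag $k$ are uniformly $O(k^{-2}\ell(k)^{-b})$.

We prove that A1 and A2 with $b>2$ imply tightness. With stationarity and A3, they imply weak convergence. For $0<b\le2$ both conclusions can fail, and we find the exponent of the worst possible growth of $E\sup|\alpha_n|$. We do not decide the rates that lie between $b=2$ and all $b>2$.

The iterated logarithm has a simple origin. Negative dependence at lags near $2^j$ can give the process a new independent component of variance $v_j$, carried by an interval of length about $(v_j2^{-j})^{1/2}$. This costs a covariance of only $v_j^24^{-j}$. Independent centered Gaussian r.v.'s with variances $v_j=1/\log j$ do not tend to zero, and the corresponding cost is $(k\log\log k)^{-2}$.

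Section 2 contains the tightness criterion, and Section 3 deduces weak convergence. Section 4 turns the idea just described into a counterexample.

## 2. Tightness Criterion

**Theorem 1.** *Assume A1 and A2. Let the d.f. $K$ and the bandwidths be arbitrary.*

*(i) If $b>2$, then*

$$\lim_{\delta\to0}\limsup_{n\to\infty}E\sup_{|x-y|\le\delta}|\alpha_n(x)-\alpha_n(y)|=0.\tag{2}$$

*Thus $\{\alpha_n\}$ is tight in $D[0,1]$ with the $J_1$ topology, and its limit points have continuous paths.*

*(ii) If $0<b\le2$, then for every $\varepsilon>0$,*

$$E\sup_{x\in[0,1]}|\alpha_n(x)|\le C(M,b,\varepsilon)\,\ell(n)^{(2-b)/4+\varepsilon}.$$

We first fix notation. For an NA vector $(X_1,\dots,X_n)$ and $i\ne j$, let

$$H_{ij}(s,t)=P(X_i\le s)P(X_j\le t)-P(X_i\le s,X_j\le t)\ge0 .$$

Write $c_{ij}(\Delta)=\iint_{\Delta\times\Delta}H_{ij}$ and $c_{ij}=c_{ij}(\mathbf R)$. For square integrable r.v.'s, $c_{ij}=|\operatorname{Cov}(X_i,X_j)|$.

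Let $\mathcal N$ be the class of finite NA vectors whose marginal densities are bounded by $M$ and which satisfy A2 with $c_{ij}$ in place of the absolute covariances. It is closed under passing to subvectors and under replacing disjoint blocks by independent copies. All vectors in this section belong to $\mathcal N$. Constants $C$ depend only on $M$, $b$ and the parameters fixed along the way, never on the vector or its length.

Put

$$S_A(f)=\sum_{i\in A}\big(f(X_i)-Ef(X_i)\big),\qquad G(f)=n^{-1/2}S_{\{1,\dots,n\}}(f),$$

$$e_t=1_{(-\infty,t]},\qquad \psi_t^w=\frac1w\int_t^{t+w}e_s\,ds .$$

We use three standard facts [3, 5]. First, nonnegative nonincreasing (or nondecreasing) functions of disjoint groups satisfy $E\prod\le\prod E$. Hence Hoeffding's inequality holds: for monotone $f$ with values in $[0,1]$,

$$P(|S_A(f)|>y)\le2e^{-2y^2/|A|}.\tag{3}$$

Second, write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are both nonincreasing. If $f\ll\tilde f$ and $g\ll\tilde g$ are bounded functions of two disjoint groups, then

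$$|\operatorname{Cov}(f,g)|\le-\operatorname{Cov}(\tilde f,\tilde g).\tag{4}$$

Third, for bounded Lipschitz $f$ and $g$,

$$\operatorname{Cov}(f(X_i),g(X_j))=-\iint f'(s)g'(t)H_{ij}(s,t)\,ds\,dt.\tag{5}$$

We need three lemmas. The first is a localized relative of Demichev's estimate for covariances of indicators [12]. Its proof uses the decomposition familiar from sparse grids.

**Lemma 2.** *Let $\Delta$ be an interval of length $\delta$, and $5\Delta$ the concentric interval five times as long. Let $f$ be a mixture of functions $\pm1_I$, where $I\subset\Delta$ are intervals. If $i\ne j$ and $a=2^{-N}\delta^2$ for an integer $N\ge0$, then*

$$|\operatorname{Cov}(f(X_i),f(X_j))|\le C(N+1)\big(a+c_{ij}(5\Delta)/a\big).\tag{6}$$

*Consequently, for every $a>0$,*

$$|\operatorname{Cov}(f(X_i),f(X_j))|\le C\log(2+\delta^2/a)\,(a+c_{ij}/a).\tag{7}$$

*Proof.* It suffices to bound $\operatorname{Cov}(1_I(X_i),1_J(X_j))$ for $I,J\subset\Delta$. Let $f_k$ and $g_k$ be the convolutions of $1_I$ and $1_J$ with the uniform density on $[-2^{-k}\delta,2^{-k}\delta]$, and let $f_{-1}=0$. Then

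$$1_I\otimes1_J=\sum_{k=0}^N(f_k-f_{k-1})\otimes g_{N-k}+\sum_{k=0}^N(f_k-f_{k-1})\otimes(1_J-g_{N-k})+(1_I-f_N)\otimes1_J .$$

By (5), each term of the first sum contributes at most $Cc_{ij}(5\Delta)/a$.

Every other term has the form $u\otimes v$ with $|u|,|v|\le1$. For some $k$, the function $u$ is supported on at most two intervals of length $C2^{-k}\delta$, and $v$ on at most two of length $C2^{k-N}\delta$. Majorize $|u|$ by a function $\bar u$ supported in $5\Delta$, with integral at most $C2^{-k}\delta$ and Lipschitz constant $2^k/\delta$. Majorize $|v|$ likewise. Evaluating at $X_i$ and $X_j$, we get

$$|\operatorname{Cov}(u,v)|\le|\operatorname{Cov}(\bar u,\bar v)|+2E\bar u\,E\bar v\le C\big(c_{ij}(5\Delta)/a+a\big).$$

This proves (6). For (7), round $a$ if $a\le\delta^2$, and enlarge $\Delta$ to length $\sqrt a$ otherwise. □

**Lemma 3.** *If $i\notin B$, then for all $s,t$ and $w>0$,*

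$$\sum_{j\in B}|\operatorname{Cov}(e_s(X_i),\psi_t^w(X_j))|\le C\Big(\frac{|B|^{1/2}}{w}\sum_{j\in B}c_{ij}\Big)^{1/2}.$$

*Proof.* The left side equals $-\operatorname{Cov}(e_s(X_i),W)$, where $W=S_B(\psi_t^w)=W_+-W_-$. For $\eta>0$ put $\psi^-=\psi_{s-\eta}^\eta$ and $\psi^+=\psi_s^\eta$, so that $\psi^-\le e_s\le\psi^+$. The products $(e_s-\psi^-)(X_i)W_+$ and $(\psi^+-e_s)(X_i)W_-$ are nonnegative. Therefore

$$-\operatorname{Cov}(e_s(X_i),W)\le|\operatorname{Cov}(\psi^-(X_i),W_+)|+|\operatorname{Cov}(\psi^+(X_i),W_-)|+M\eta E|W| .$$

Since $W_\pm\ll W$, (3)–(5) bound this by $2(\eta w)^{-1}\sum_{j\in B}c_{ij}+C\eta|B|^{1/2}$. Optimize in $\eta$. □

The third lemma compares blocks with independent copies. It is essential that its error contains no covariance between two of the $P_a$.

**Lemma 4.** *Let $A_1,\dots,A_m$ be disjoint, and let $P_a,Q_a$ be bounded nonincreasing functions of $(X_i)_{i\in A_a}$. Put $Y_a=P_a-Q_a$, let $Y_a^*$ be mutually independent copies of the $Y_a$, and let*

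$$D=\sum_{a\ne a'}|\operatorname{Cov}(P_a+Q_a,Q_{a'})|.$$

*Then for $x>0$,*

$$\Big\|\big(|\textstyle\sum Y_a|-3x\big)_+\Big\|_2\le\Big\|\big(|\sum Y_a^*|-x\big)_+\Big\|_2+2\sum\big\|(|Y_a|-x)_+\big\|_2+2\sqrt D .$$

*Proof.* Let a bar denote truncation at $\pm x$. By the triangle inequality it suffices to show that

$$E\big(|\textstyle\sum\bar Y_a|-3x\big)_+^2\le E\big(|\sum\bar Y_a^*|-x\big)_+^2+4D.\tag{8}$$

Let $F(y)=(|y|-2x)_+^2$, and let $V$ be uniform on $[-x,x]$. Take $X$, $Y^*$ and $V$ independent. In $EF(V+\sum\bar Y_a)$, replace $\bar Y_a$ by $\bar Y_a^*$ for $a=1,\dots,m$ in turn. With $R=\sum_{a'<a}\bar Y^*_{a'}+\sum_{a'>a}\bar Y_{a'}$, the $a$th replacement lowers the expectation by

$$\int_{-2x}^{2x}\operatorname{Cov}\big(1\{V+\bar Y_a>s\},F'(s+R)\big)\,ds=\frac1x\int_{-2x}^{2x}\operatorname{Cov}(f_s,g_s)\,ds.$$

Here $f_s=2xP(V+\bar Y_a>s\mid X)$ and $g_s=\frac12E[F'(s+R)\mid X]$. The first is nondecreasing and 1-Lipschitz in $Y_a$. The second has these properties in each $Y_{a'}$ with $a'>a$.

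Put $P'=\sum_{a'>a}P_{a'}$ and $Q'=\sum_{a'>a}Q_{a'}$. Then $f_s+Q_a$, $P_a-f_s$, $g_s+Q'$ and $P'-g_s$ are nonincreasing in $X$. Negative association gives

$$\begin{aligned}\operatorname{Cov}(f_s,g_s)&\le-\operatorname{Cov}(f_s,Q')-\operatorname{Cov}(Q_a,g_s)-\operatorname{Cov}(Q_a,Q')\\&\le-\operatorname{Cov}(P_a,Q')-\operatorname{Cov}(Q_a,P')-\operatorname{Cov}(Q_a,Q').\end{aligned}$$

The total decrease is thus at most $4D$. Since $(|y|-3x)_+^2\le F(y+V)\le(|y|-x)_+^2$, (8) follows. □

*Proof of Theorem 1.* Let $\xi_j$ be i.i.d. with d.f. $K$, independent of $X$. The r.v.'s $X_j+h_{n,j}\xi_j$ are NA and have densities bounded by $M$. Their functions $H_{ij}$ are averages of translates of the original ones, so the $c_{ij}$ are unchanged. The process $\alpha_n$ is the conditional expectation, given $X$, of their standard empirical process.

By Jensen's inequality it therefore suffices to prove the two estimates for $t\mapsto G(e_t)$, uniformly over $\mathcal N$. An affine change of variable only alters $M$, so we may restrict them to $t\in[1/2,1]$. Tightness follows from (2) and $\operatorname{Var}\alpha_n(0)\le1/4$; see [13, Section 13]. There are five steps.

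*Step 1: variances of small increments.* We show that for $0<\beta<b/2$, $0<w\le1$, $t\in\mathbf R$ and $s\in[t,t+w]$,

$$\operatorname{Var}G(e_s-\psi_t^w)\le C\ell(1/w)^{-\beta}.\tag{9}$$

The same bound then holds for $\operatorname{Var}G(e_s-e_t)$.

Put $f=e_s-\psi_t^w$, $\rho=\ell(1/w)^{-b}$ and $R=\lceil\rho^2/w^2\rceil$. We may assume $w$ so small that $\rho^2\ge w$. Let $A$ run over the sets $\{k+1,\dots,k+R\}\cap\{1,\dots,n\}$, $k\in\mathbf Z$. Then

$$n\operatorname{Var}G(f)=\frac1R\sum_A\operatorname{Var}S_A(f)+\sum_{i\ne j}\min\Big\{1,\frac{|i-j|}R\Big\}\operatorname{Cov}(f(X_i),f(X_j)).\tag{10}$$

We have $E|S_A(f)|\le2M|A|w$, and $E|S_A(f)|^3\le C|A|^{3/2}$ by (3). The Schwarz inequality gives $\operatorname{Var}S_A(f)\le C|A|(Rw^2)^{1/4}$. So the first term of (10) is at most $Cn\rho^{1/2}$.

Split the second term into shells $r\le|i-j|<2r$, where $r=1,2,4,\dots$, and fix $\beta'\in(\beta,b/2)$.

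For $r\le w^{-2}$, apply (7) with $a=r^{-1}\ell(r)^{-b/2}$. By A2, the absolute covariances in the shell sum to at most $Cn\ell(r)^{-\beta'}$. Taking the weights into account, these shells contribute at most

$$Cn\,\ell(R)^{-\beta'}\log(2/\rho)\le Cn\,\ell(1/w)^{-\beta}.$$

For $r>w^{-2}$, discard two nonpositive terms to get

$$\operatorname{Cov}(f(X_i),f(X_j))\le|\operatorname{Cov}(e_s(X_i),\psi_t^w(X_j))|+|\operatorname{Cov}(e_s(X_j),\psi_t^w(X_i))| .$$

By Lemma 3 the shell contributes at most $Cn\rho^{1/2}(rw^2)^{-1/4}$. Summing over $r$ completes the proof of (9).

*Step 2: metric entropy.* The modulus (9) is far too weak for chaining. We now show that few intervals carry large increments.

Let $w=2^{-p}$ with $p\ge1$, $\Gamma=\{0,w,2w,\dots,1\}$ and $\psi_t=\psi_t^w$. Let $\mathcal D$ be the family of dyadic subintervals of $[0,1]$ of length at least $w$. For $I=[s,t]\in\mathcal D$ put $f_I=\psi_t-\psi_s$. We claim that

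$$\sum_{I\in\mathcal D}\big(\operatorname{Var}G(f_I)\big)^2\le Cp^5.\tag{11}$$

The function $f_I$ is a mixture of indicators of subintervals of $\Delta_I=[s,t+|I|]$. Put $c_{ij}^I=c_{ij}(5\Delta_I)$ and $u_{ij}^I=|\operatorname{Cov}(f_I(X_i),f_I(X_j))|$. Bounded overlap at each dyadic level gives

$$\sum_Ic_{ij}^I\le Cp\,c_{ij}.\tag{12}$$

Fix $i\ne j$, and call $I$ heavy if $c_{ij}^I>|I|^4$. If $I$ is not heavy, apply (6) with $a$ comparable to $(c_{ij}^I)^{1/2}+w^4$. This gives $u_{ij}^I\le Cp\,((c_{ij}^I)^{1/2}+w^4)$.

If $J$ is a maximal heavy interval, then $c_{ij}^J\le C|J|^4$, because either $J=[0,1]$ or its parent is not heavy. By (6) with $N=0$, $P(X_i\in\Delta_J,X_j\in\Delta_J)\le C|J|^2$. Since $0\le f_I\le1$ and $\sum_{I\subset J}f_I\le(p+1)1_{\Delta_J}$, we obtain

$$\sum_{I\subset J}u_{ij}^I\le Cp|J|^2\le Cp\,(c_{ij}^J)^{1/2}.$$

These two bounds and (12) show that the Euclidean norm of $u_{ij}=(u_{ij}^I)_{I\in\mathcal D}$ satisfies

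$$|u_{ij}|\le Cp^{3/2}\big(c_{ij}^{1/2}+w^3\big).$$

Use this for $0<|i-j|\le w^{-3}$. In that range $\sum_jc_{ij}^{1/2}\le Cp$, by A2 and the Schwarz inequality on each shell. For larger lags, (5) and (12) give $|u_{ij}|\le Cpw^{-2}c_{ij}$. Finally, $u_{ii}^I\le M|I|$. Thus $\sum_j|u_{ij}|\le Cp^{5/2}$ for every $i$, and (11) follows from the triangle inequality.

We shall use the following observation twice. Suppose nonnegative weights $\mu(I)$, $I\in\mathcal D$, have sum $\Lambda$, and let $\eta>0$. A greedy choice splits $\Gamma$ into at most $1+\Lambda/\eta$ runs $T$ of consecutive points such that

$$\sum_{I\subset[\min T,\max T]}\mu(I)\le\eta.\tag{13}$$

For $s<t$ in $T$, the function $\psi_t-\psi_s$ is a sum of at most $2p$ functions $f_I$ with $I$ as in (13).

Let $q>4/b$ and $0<\varepsilon\le1$. By (9) with $\beta=2/q$, we can choose $p$ with $\log p\le C\varepsilon^{-q}$ so that each $G(e_t)$, $t\in[0,1]$, lies within $\varepsilon/2$ in $L^2$ of some $G(\psi_s)$, $s\in\Gamma$. Apply the observation to the summands of (11), with $\eta=(\varepsilon/4p)^4$. It produces at most $Cp^9\varepsilon^{-4}$ runs, each of $L^2$-diameter at most $\varepsilon/2$. Hence the $L^2$ covering numbers of $\{G(e_t):t\in[0,1]\}$ satisfy

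$$\log N(\varepsilon)\le C\varepsilon^{-q}.\tag{14}$$

*Step 3: fourth moments.* From now on $n$ is large, $L=\ell(n)$, and $w=2^{-p}$ is determined by $1/2<w\sqrt n\log L\le1$. We claim that for $A\subset\{1,\dots,n\}$,

$$\Lambda(A):=\sum_{I\in\mathcal D}ES_A(f_I)^4\le C|A|\,n\log^6n.\tag{15}$$

Split $A$ into a left half $A'$ and a right half $A''$. For $I=[s,t]$, put $Y'=S_{A'}(f_I)$ and $Y''=S_{A''}(f_I)$. By (3), truncating both at $\pm|A|^{1/2}\log n$ changes their mixed moments of order at most four by $O(n^{-2})$, and likewise the corresponding products of moments. Apply (4) and (5) to the truncated variables, using $f_I\ll\psi_s+\psi_t$. For $r=1,2,3$ this gives

$$|\operatorname{Cov}(Y'^{\,r},Y''^{\,4-r})|\le\frac{C|A|\log^2n}{w^2}\sum_{i\in A',\,j\in A''}c_{ij}^I+Cn^{-2}.$$

By A2, $\sum_{i\in A',j\in A''}c_{ij}\le C\log n$. By (11), $\sum_IEY'^2\,EY''^2\le C|A|^2p^5$. Expanding $(Y'+Y'')^4$ and using (12), we find

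$$\Lambda(A)\le\Lambda(A')+\Lambda(A'')+C|A|\,n\log^5n .$$

Singletons have $\Lambda\le Cp$, so iteration proves (15).

*Step 4: monotone brackets.* Let $m\le\log n$. Cut $\{1,\dots,n\}$ into $2m$ consecutive blocks whose lengths differ by at most one. It suffices to treat the odd and the even blocks separately. Let $A_1,\dots,A_m$ be one of these two families, and put $G'=n^{-1/2}\sum_aS_{A_a}$. A star will indicate that the blocks have been replaced by independent copies. The bounds (9) and (14) apply to $G'^*$.

Cut the blocks into pieces $B$ of length at most $n/\log^4n$, using at most $C\log^4n$ pieces in total. Apply (13) with

$$\mu(I)=n^{-2}\sum_BES_B(f_I)^4,\qquad\eta=(\log n)^{-19}.$$

By (15) we get at most $C\log^{25}n$ runs. Let $\Theta$ be the set of pairs $\theta=(T,\pm)$, where $T$ is one of these runs. Then $\log|\Theta|\le CL$. Define

$$V_B^{T,+}=\max_{t\in T}S_B(\psi_t),\qquad V_B^{T,-}=\min_{t\in T}S_B(\psi_t),$$

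$$P_a^\theta=n^{-1/2}\sum_{B\subset A_a}(V_B^\theta-EV_B^\theta),\qquad Z_\theta=\sum_{a=1}^mP_a^\theta .$$

All these r.v.'s are nonincreasing in $X$. We record three of their properties.

First, by Hölder's inequality,

$$\sum_B\|V_B^{T,+}-V_B^{T,-}\|_4\le(C\log^4n)^{3/4}\big((2p)^3n^2\eta\big)^{1/4}\le\frac{C\sqrt n}{\log n}.\tag{16}$$

Each $S_B(\psi_t)$ is centered. Hence for $t\in T$,

$$Z_{T,-}-\frac C{\log n}\le G'(\psi_t)\le Z_{T,+}+\frac C{\log n},\qquad\|Z_{T,\pm}-G'(\psi_t)\|_2\le\frac C{\log n},\tag{17}$$

and the same holds with stars.

Second, for each fixed real $\lambda\neq0$,

$$E\exp(\lambda\sqrt m\,P_a^\theta)\le C_\lambda.\tag{18}$$

Indeed, let $u=\lambda\sqrt{m/n}$. By (3) and a union bound over $\Gamma$,

$$P(|uV_B^\theta|>y)\le Cn\exp(-2y^2\lambda^{-2}\log^3n).$$

Since $e^y\le1+y+y^2+e^y1\{y>1\}$, it follows that

$$E\exp\big(u(V_B^\theta-EV_B^\theta)\big)\le\exp\big(u^2E(V_B^\theta)^2+C_\lambda/n\big).$$

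By negative association these bounds may be multiplied. By (16), $\sum_{B\subset A_a}E(V_B^\theta)^2\le Cn/m$. This gives (18).

Third, $P_a^{T,\pm}\ll n^{-1/2}S_{A_a}(\sum_{t\in T}\psi_t)$. The runs partition $\Gamma$, and $\sum_{t\in\Gamma}\psi_t$ has Lipschitz constant $1/w$. Distinct blocks $A_a$ are at distance at least $n/(4m)$. So (4), (5) and A2 yield

$$\sum_{\theta}\sum_{a\ne a'}\max_{\theta'}|\operatorname{Cov}(P_a^{\theta'},P_{a'}^\theta)|\le\frac2{nw^2}\sum_{|i-j|\ge n/(4m)}c_{ij}\le CmL^{-b}\log^2L.\tag{19}$$

*Step 5: chaining.* We chain the brackets, in the spirit of [14]. Fix $q>4/b$ and $0<\gamma<2$, and set

$$\kappa=\lceil q^{-1}\log_2L\rceil,\qquad\lambda_k=2^{k(q+\gamma)/2},\qquad x_k=2^{k(q-\gamma)/2},\qquad m=\lceil\lambda_\kappa^2\rceil .$$

For large $n$ we have $m\le\log n$. Since $bq>2\gamma$, the right side of (19) is at most $Cx_\kappa^2/\kappa^2$.

Let $d(\theta,\theta')=\|Z_\theta^*-Z_{\theta'}^*\|_2$. By (9) and (17), each $Z_\theta^*$ is within $C2^{-\kappa}$ of some $G'^*(e_t)$. So (14) provides $C2^{-k}$-nets $\Theta_k\subset\Theta$, $1\le k\le\kappa$, with $\log|\Theta_k|\le C2^{qk}$. We may take $\Theta_\kappa=\Theta$.

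Let $k\le\kappa$, and let $\mathcal E\subset\Theta^2$ satisfy $\log|\mathcal E|\le C2^{qk}$ and $d\le C2^{-k}$ on $\mathcal E$. Suppose no $\theta$ is the first entry of more than $\nu$ pairs of $\mathcal E$. We claim that

$$E\max_{(\theta,\theta')\in\mathcal E}|Z_\theta-Z_{\theta'}|\le Cx_k+C\sqrt\nu\,x_\kappa/\kappa.\tag{20}$$

For each pair, apply Lemma 4 with $Q_a=P_a^\theta$, $P_a=P_a^{\theta'}$ and $x=C_0x_k$, where $C_0$ is a large constant. By (19), the errors $D$ sum over $\mathcal E$ to at most $C\nu x_\kappa^2/\kappa^2$.

Put $W_a=\sqrt m\,Y_a$. Hölder's inequality and (18) give $EW_a^2e^{|W_a|}\le C(EW_a^2)^{\gamma/2}$. The $W_a$ are centered, $\lambda_k\le\sqrt m$, and $m^{-1}\sum EW_a^2=d(\theta,\theta')^2$. By concavity,

$$E\exp\big(\pm\lambda_k\textstyle\sum Y_a^*\big)\le\exp\big(C\lambda_k^2\,d(\theta,\theta')^\gamma\big)\le\exp(C2^{qk}).$$

Now $\sqrt m\,x\ge\lambda_kx=C_02^{qk}$. For $C_0$ large enough, the inequality $y_+^2\le e^y$ gives

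$$|\mathcal E|\,E\big(|\textstyle\sum Y_a^*|-x\big)_+^2\le C\lambda_k^{-2}\le Cx_k^2.$$

Together with (18), it also gives

$$|\mathcal E|\Big(\sum_a\|(|Y_a|-x)_+\|_2\Big)^2\le C|\mathcal E|\,me^{-\sqrt m\,x}\le Cx_k^{-2}\exp(-2^{qk})\le Cx_k^2 .$$

The maximum in (20) is at most $3x+\big(\sum_{\mathcal E}(|Z_\theta-Z_{\theta'}|-3x)_+^2\big)^{1/2}$, so (20) follows.

Link every point of $\Theta_l$ to a nearest point of $\Theta_{l-1}$. Let $\pi_k\theta\in\Theta_k$ be the resulting ancestor of $\theta$, so that $d(\theta,\pi_k\theta)\le C2^{-k}$. Applying (20) with $\nu=1$ at each level gives, for $k<\kappa$,

$$E\max_\theta|Z_\theta-Z_{\pi_k\theta}|\le C\sum_{l=k+1}^\kappa x_l.\tag{21}$$

We return to indicators. For $t\in[1/2,1]$ choose $s\in\Gamma$ with $t\in(s,s+w]$. Then $\psi_{s-w}\le e_t\le\psi_{s+w}$. Let $\theta^\pm(t)$ consist of the run containing $s\pm w$ and the sign $\pm$. By (9), (17) and the choice of $w$,

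$$Z_{\theta^-(t)}-\frac C{\log L}\le G'(e_t)\le Z_{\theta^+(t)}+\frac C{\log L},\qquad\|Z^*_{\theta^\pm(t)}-G'^*(e_t)\|_2\le C2^{-\kappa}.\tag{22}$$

Suppose $b\le2$, so that $q>\gamma$. Both $|\Theta_1|$ and $\|Z_\theta\|_2$ are bounded. Thus (21) with $k=1$ and (22) give

$$E\sup_t|G'(e_t)|\le Cx_\kappa\le CL^{(q-\gamma)/(2q)}.$$

The exponent tends to $(2-b)/4$ as $q\downarrow4/b$ and $\gamma\uparrow2$. This proves (ii).

Suppose $b>2$, and choose $4/b<q<\gamma<2$. Then $x_k$ decreases geometrically. Fix $k$, and take $\delta$ with $\ell(1/\delta)^{-1/q}\le2^{-k}$. By (9) and (22), the pairs $(\pi_k\theta^+(t),\pi_k\theta^-(s))$ with $|s-t|\le\delta$ satisfy the hypotheses of (20), with $\nu=|\Theta_k|$ bounded in $n$. Combining (20)–(22), we obtain

$$\limsup_{n\to\infty}E\sup_{|s-t|\le\delta}|G'(e_t)-G'(e_s)|\le Cx_k,$$

uniformly over $\mathcal N$. Letting $k\to\infty$ proves (i). □

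## 3. Weak Convergence of the Generalized Empirical Process

In this section the sequence is strictly stationary and A1–A3 hold with some $b>0$. We write $G_n$ for the functional $G$ built on $X_1,\dots,X_n$.

We recall Newman's argument [5]. For bounded nonincreasing $g$, the numbers $\gamma_k=-\operatorname{Cov}(g(X_1),g(X_{1+k}))$ are nonnegative. Since $\operatorname{Var}G_n(g)\ge0$ for every $n$, we have $2\sum_k\gamma_k\le\operatorname{Var}g(X_1)$. Every finite combination $f=\sum a_re_{x_r}$ satisfies $f\ll g=\sum|a_r|e_{x_r}$. By (4), the series in

$$\begin{aligned}\sigma^2(x,y)={}&\operatorname{Cov}(e_x(X_1),e_y(X_1))\\&+\sum_{k\ge1}\big[\operatorname{Cov}(e_x(X_1),e_y(X_{1+k}))+\operatorname{Cov}(e_y(X_1),e_x(X_{1+k}))\big]\end{aligned}\tag{23}$$

therefore converges absolutely.

Cut the sample into blocks of length $R$. By (4), applied to sines and cosines, making the blocks independent changes the characteristic function of $G_n(f)$ at $u$ by at most $Cu^2\sum_k\min\{1,k/R\}\gamma_k$. Let $n\to\infty$ and then $R\to\infty$. It follows that the finite-dimensional distributions of $G_n(e_x)$ converge to those of a centered Gaussian process $\mathbb B$ with covariance (23). By (9), $\mathbb B$ is continuous in $L^2$.

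Next we compare $\alpha_n(x)$ with $G_n(e_x)$. Fix $w\in(0,1]$ and put

$$g_{n,j}(y)=E\psi_x^w(y+h_{n,j}\xi_j)-\psi_x^w(y).$$

Apply (9) both to $(X_j)$ and to $(X_j+h_{n,j}\xi_j)$. With Jensen's inequality, this gives

$$\|\alpha_n(x)-G_n(e_x)\|_2^2\le C\ell(1/w)^{-\beta}+\frac Cn\operatorname{Var}\sum_{j\le n}g_{n,j}(X_j).$$

Use the Schwarz inequality for lags below $R$, and (5) and A2 for the others. The last term is then at most

$$\frac{CR}n\sum_{j\le n}\|g_{n,j}\|_\infty^2+\frac C{Rw^2}.$$

Since $\|g_{n,j}\|_\infty\le E\min\{1,h_{n,j}|\xi_j|/w\}$, the first summand tends to zero by A3. Letting $n\to\infty$, $R\to\infty$ and $w\to0$, in that order, shows that $\alpha_n(x)-G_n(e_x)\to0$ in $L^2$. Together with Theorem 1, this proves the following.

**Theorem 5.** *Let $\{X_j\}$ be strictly stationary and assume A1–A3 with $b>0$. Then the finite-dimensional distributions of $\alpha_n$ converge to those of the $L^2$-continuous centered Gaussian process $\mathbb B$ with covariance (23). If $b>2$, then $\mathbb B$ has a continuous version and $\alpha_n\to\mathbb B$ weakly in $D[0,1]$.*

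In comparison with [1, 6], neither bivariate densities, nor smoothness of $K$, nor a rate for the bandwidths is required. The recursive process, considered in [1] for independent observations, is included.

## 4. Failure of Tightness at the Critical Rate

Fix $0<b\le2$. For $j\ge1$ put

$$v_j=(\log(j+2))^{-b/2},\qquad\sigma_j^2=2^{-j}v_j,\qquad w_j=4\sum_{l\ge j}\sigma_l .$$

Then $\sqrt2\le\sigma_j/\sigma_{j+1}\le2$ and $w_j\le C\sigma_j$. Let $\Phi$ and $\varphi$ be the standard normal d.f. and density.

We use the Gaussian interpolation formula (see, e.g., [15]). If $(Z',Z'')$ is a nondegenerate Gaussian vector and $f,g$ are bounded and Lipschitz, then

$$\operatorname{Cov}(f(Z'),g(Z''))=\int_0^1\sum_{l,l'}\operatorname{Cov}(Z'_l,Z''_{l'})\,E_s\big[\partial_lf(Z')\,\partial_{l'}g(Z'')\big]\,ds.\tag{24}$$

Under $E_s$ the cross-covariances are multiplied by $s$, and the two marginal laws are unchanged. This is the principle behind the negative association of negatively correlated normal r.v.'s [3]. The construction exploits the fact that it puts no restriction on the covariances within $Z'$ or within $Z''$.

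*Step 1: a Gaussian array.* Let $\varepsilon_r(j)$, $r\in\mathbf Z$, $j\ge1$, be i.i.d. standard normal, and put

$$A_i(j)=\sqrt{v_j}\,2^{-j}\sum_{r=i}^{i+2^j-1}\varepsilon_r(j).$$

As a sequence in $i$, this has covariance $r_j(k)=\sigma_j^2(1-2^{-j}|k|)_+$. The Fourier transform of $r_j$ is $v_j\prod_{s=0}^{j-1}\cos^2(2^{s-1}\lambda)$, which is at most one and nonincreasing in $j$.

Put $r_0(k)=1\{k=0\}$. Then $r_{j-1}-r_j$ is the covariance of a centered stationary Gaussian sequence $D_i(j)$. Take these sequences independent of each other and of the $\varepsilon_r(j)$, and define

$$Z_i(j)=D_i(1)+\dots+D_i(j)+A_i(j).$$

Every finite subfamily is nondegenerate, and

$$\operatorname{Cov}(Z_i(j),Z_{i+k}(l))=1\{k=0\}-1\{j\ne l\}\,r_{\min\{j,l\}}(k).\tag{25}$$

In particular, the covariances between different sites $i$ are nonpositive. Also $\operatorname{Var}(Z_i(l)-Z_i(j))=2\sigma_j^2$ for $l>j$, so $Z_i(j)$ converges a.s. as $j\to\infty$.

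Define thresholds

$$Y_i^+(j)=\sup_{l\ge j}(Z_i(l)+w_l),\qquad Y_i^-(j)=\inf_{l\ge j}(Z_i(l)-w_l).$$

The intervals $[Y_i^-(j),Y_i^+(j)]$ are nested and have expected lengths at most $C\sigma_j$. We claim that the extrema are attained at a.s. unique indices $\tau_i^\pm(j)$, and that

$$P(\tau_i^\pm(j)=l)\le25^{-(l-j)},\qquad l\ge j.\tag{26}$$

By symmetry it suffices to consider the plus sign. For $l>j$ put

$$\Sigma=\sum_{j\le s<l}\frac{Z_i(l)-Z_i(s)}{\sigma_s},\qquad Q=\sum_{j\le s\le s'<l}\frac{\sigma_{s'}}{\sigma_s}\ge l-j .$$

By (25), $\operatorname{Var}\Sigma=2Q$. If $Z_i(l)+w_l\ge Z_i(s)+w_s$ for all $s\in[j,l)$, then $\Sigma\ge4Q$. This event has probability at most $e^{-4Q}\le25^{-(l-j)}$. The Borel–Cantelli lemma now gives attainment, and (26) follows. The same bound holds when the extrema are restricted to $l\le N$.

*Step 2: the sequence.* Let $\zeta_i$ be standard normal and $V_i$ uniform on $[0,1]$, all independent of each other and of the preceding variables. Put

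$$W_i=\sum_{j\ge1}\sigma_j\big(1\{\zeta_i>Y_i^-(j)\}+1\{\zeta_i>Y_i^+(j)\}\big).$$

Almost surely $\zeta_i$ lies in one of the gaps between consecutive thresholds, counting the two outer half-lines as gaps. The value $W_i$ is a deterministic increasing label of that gap. With $F$ the d.f. of $W_i$, define

$$U_i=(1-V_i)F(W_i-)+V_iF(W_i).$$

The sequence $\{U_i\}$ is strictly stationary with uniform marginals. The numbers $t_j=E\Phi(Y_0^+(j))<1$ decrease to a limit $t_\infty$, and a.s.

$$1\{U_i\le t_j\}=1\{\zeta_i\le Y_i^+(j)\}.\tag{27}$$

To check negative association, first restrict all indices $j,l$ in the definition of $W_i$ to be at most $N$. Given $Z$, the resulting r.v.'s are independent. The conditional expectation of a bounded nondecreasing function of a group of them is a nonincreasing Lipschitz function of the $Z_i(l)$ at the sites of that group. By (24) and (25), these r.v.'s are NA.

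Negative association survives the a.s. limit $N\to\infty$. Since $U_i$ is nondecreasing in $(W_i,V_i)$, the sequence $\{U_i\}$ is NA as well.

*Step 3: its covariances.* Let $a_j^\pm$ be half the probability that $\zeta_0$ lies in one of the two gaps adjacent to $Y_0^\pm(j)$. The bound on the expected lengths gives

$$\sum_{j\ge J}(a_j^++a_j^-)\le C\sigma_J.\tag{28}$$

The conditional mean $E[U_i\mid W_i]$ increases by $a_j^\pm$ when $\zeta_i$ crosses $Y_i^\pm(j)$. Thus for $k\ge1$,

$$\operatorname{Cov}(U_0,U_k)=\operatorname{Cov}(g(Z_0),g(Z_k)),\qquad g(Z_i)=\sum_{j,\pm}a_j^\pm\Phi(Y_i^\pm(j)).$$

Let $J$ be the least integer with $2^J>k$. By (25), $\operatorname{Cov}(Z_0(l),Z_k(l'))$ vanishes unless $l,l'\ge J$, and it is then at most $\sigma_J^2$ in absolute value. The derivatives $\partial_lg$ are nonnegative, and (26) and (28) give

$$\Big\|\sum_{l\ge J}\partial_lg\Big\|_2\le\sum_{j,\pm}a_j^\pm P(\tau_0^\pm(j)\ge J)^{1/2}\le C\sum_{j<J}\sigma_j5^{-(J-j)}+C\sigma_J\le C\sigma_J .$$

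Apply (24) and the Schwarz inequality with indices restricted to be at most $N$, and let $N\to\infty$. We obtain

$$|\operatorname{Cov}(U_0,U_k)|\le C\sigma_J^4\le Ck^{-2}\ell(k)^{-b}.\tag{29}$$

*Step 4: a lower bound.* Let $G_n$ be built on $U_1,\dots,U_n$, and let $\mathcal J=\{J+1,\dots,2J\}$. We show that there is $c>0$ such that, for all large $J$ and all $n\ge4^J$,

$$E\max_{j\in\mathcal J}G_n(e_{t_j})\ge c(\log J)^{(2-b)/4}.\tag{30}$$

The r.v.'s $\chi_j=(2n)^{-1/2}\sum_{r=1}^{2n}\varepsilon_r(j)$, $j\in\mathcal J$, are independent standard normal. Let $j^*$ be the index of the largest, and let $\chi'$ be a copy of $\chi$ independent of everything else.

Form a primed system by adding $(\chi_j'-\chi_j)/\sqrt{2n}$ to $\varepsilon_r(j)$ for $j\in\mathcal J$ and $1\le r\le2n$. It has the same law as the original system and is independent of $\chi$. For $1\le i\le n$,

$$Z_i(l)=Z_i'(l)+\Delta_l,$$

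where $\Delta_l=\sqrt{v_l/(2n)}\,(\chi_l-\chi'_l)$ for $l\in\mathcal J$, and $\Delta_l=0$ otherwise.

Write $Y_i'$ and $\tau_i'$ for the values of $Y_i^+(j)$ and $\tau_i^+(j)$ in the primed system, taken at $j=j^*$. By independence, $E\Phi(Y_i')=Et_{j^*}$. Moreover $Y_i^+(j^*)\ge Y_i'+\Delta_{\tau_i'}$. By (27) and Taylor's formula,

$$\begin{aligned}EG_n(e_{t_{j^*}})&=\frac1{\sqrt n}\sum_{i\le n}E\big[\Phi(Y_i^+(j^*))-\Phi(Y_i')\big]\\&\ge\frac1{\sqrt n}\sum_{i\le n}E\big[\varphi(Y_i')\Delta_{\tau_i'}\big]-\sqrt n\sum_lE\Delta_l^2 .\end{aligned}$$

The subtracted term is at most $J/\sqrt n\le J2^{-J}$.

Now condition on $j^*=j$, which does not affect the law of the primed system. By symmetry, $\chi_j$ has conditional mean $\mu=E\max_l\chi_l\ge c\sqrt{\log J}$. Every other $\chi_l$ has conditional mean $-\mu/(J-1)\ge-1$.

By (26), $\tau_i'=j$ with probability at least $23/24$, and on this event $Y_i'=Z_i'(j)+w_j$. Hence $E[\varphi(Y_i');\tau_i'=j]\ge c$. Also, by (26) and the Schwarz inequality, $\sum_{l\in\mathcal J}E[|\chi_l'|;\tau_i'=l]\le2$. Therefore

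$$\sqrt{2n}\,E\big[\varphi(Y_i')\Delta_{\tau_i'}\big]\ge c\sqrt{v_{2J}\log J}-3\sqrt{v_J},$$

which proves (30).

*Step 5: conclusion.* Let $\alpha_n$ be any process (1) built on $\{U_i\}$ with bandwidths satisfying A3. By (29), Theorem 5 applies. The $G_n(e_{t_j})$ are bounded in $L^2$, so letting $n\to\infty$ in (30) gives

$$E\max_{j\in\mathcal J}\mathbb B(t_j)\ge c(\log J)^{(2-b)/4}.\tag{31}$$

Suppose that a subsequence of $\alpha_n$ converges weakly in $D[0,1]$. Its limit has the finite-dimensional distributions of $\mathbb B$ on a dense set. By right continuity of the paths and $L^2$-continuity of $\mathbb B$, it has them on all of $[0,1)$. Since $t_j\downarrow t_\infty$, it follows that

$$R_J=\max_{j\in\mathcal J}\big(\mathbb B(t_j)-\mathbb B(t_\infty)\big)\to0\quad\text{in probability}.$$

By the Gaussian Poincaré inequality, the variance of a Gaussian maximum is at most the largest individual variance. Thus $\operatorname{Var}R_J\to0$, and hence $ER_J\to0$. This contradicts (31).

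If $b<2$, the same variance bound and (31) show that $\max_{j\in\mathcal J}\mathbb B(t_j)\to\infty$ in probability. By Theorem 5, so does $\sup_x|\alpha_n(x)|$. Finally, we may take $J=\lfloor\log_4n\rfloor$ in (30). We have proved the following.

**Theorem 6.** *For each $0<b\le2$ there is a strictly stationary NA sequence $\{U_j\}$ of uniform $[0,1]$ r.v.'s with*

$$|\operatorname{Cov}(U_1,U_{1+k})|=O\big(k^{-2}(\log\log k)^{-b}\big)\tag{32}$$

*and with the following properties.*

*(i) For every $K$ and all bandwidths satisfying A3, no subsequence of $\alpha_n$ converges weakly in $D[0,1]$. If $b<2$, then $\sup_x|\alpha_n(x)|\to\infty$ in probability.*

*(ii) For all large $n$, the standard empirical process satisfies $E\sup_x|\alpha_n(x)|\ge c(\log\log n)^{(2-b)/4}$.*

Part (ii) shows that the exponent in Theorem 1(ii) cannot be lowered below $(2-b)/4$. Part (i) and Theorem 5 identify the critical rate, and show that kernel smoothing with vanishing bandwidths does not change it.

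**Corollary 7.** *Fix a real number $b$, a d.f. $K$ and bandwidths satisfying A3. The process $\alpha_n$ converges weakly in $D[0,1]$ for every strictly stationary NA sequence of uniform $[0,1]$ r.v.'s satisfying (32) if and only if $b>2$.*
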